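\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\len}{\mathcal{R}_\epsilon}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\allowdisplaybreaks

\title{Stochastic Bilevel Optimization at Its Intrinsic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms MRBO and VRBO of Yang, Ji and Liang solve stochastic nonconvex-strongly-convex bilevel problems with $\Ot(\epsilon^{-1.5})$ queries. Later work has sharpened this to $\mathcal O(\kappa^7\epsilon^{-1.5})$, where $\kappa$ is the inner condition number. We give an algorithm that succeeds with probability $1-\delta$ after
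$c\,\sigma_\star L_\star\len/\epsilon+\Ot(\mathrm{poly}(\kappa)\epsilon^{-1}\log(1/\delta))$
queries, where $c$ is universal. The numbers $\sigma_\star$ and $L_\star$ measure the noise that reaches the hypergradient, and $\len=\mathcal O(\epsilon^{-0.5})$ is a descent length. The algorithm is told none of the three. The first term is invariant under linear changes of the inner variable, so it is as small as if the best preconditioner had been supplied. It is optimal, up to $c$, over all problems with the same three parameters. For every analytic problem with a bounded sublevel set, the same algorithm needs only $\Ot(\epsilon^{-1})$ queries.
\end{abstract}

\section{Introduction}
Hyperparameter tuning and meta-learning both lead to the bilevel problem
\begin{equation}\label{eq:main}
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y),
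\end{equation}
where $f=\E_\xi F(\cdot\,;\xi)$ and $g=\E_\zeta G(\cdot\,;\zeta)$. We take $g(x,\cdot)$ to be strongly convex with condition number $\kappa$, and allow $\Phi$ to be nonconvex. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|^2\le\epsilon$.

Yang, Ji and Liang \cite{yjl} proved that $\Ot(\epsilon^{-1.5})$ stochastic gradients and matrix-vector products suffice to find such a point. The logarithm was removed in \cite{spaba,huo}. The best dependence on $\kappa$ that we know of in the literature is the bound $\mathcal O(\kappa^7\epsilon^{-1.5})$ of Ying, Wu and Liao \cite{ying}. Under mean-square smoothness the exponent $1.5$ cannot be lowered in the worst case \cite{arj}.

These bounds can still be far too large on a given problem. Suppose that one coordinate of $y$ in a well-conditioned problem is rescaled by a factor $t$. Neither $\Phi$ nor the information in a sample changes, yet $\kappa^7$ can grow by $t^{14}$. The bounds also charge for a descent path of length $\epsilon^{-0.5}$, which occurs only if $\Phi$ is nearly flat at a constant fraction of its levels. Two questions follow.
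\begin{itemize}
\item Can the coefficient of $\epsilon^{-1.5}$ be made independent of how the inner problem is parametrized?
\item Can one algorithm attain this coefficient without knowing it, and also beat the exponent $1.5$ whenever descent paths are short?
\end{itemize}

\subsection{Main Contributions}
We answer both questions with an audited variance-reduced bilevel optimizer (AVRBO). Under assumptions implied by those of \cite{yjl}, its complexity is
\[
c\,\frac{\sigma_\star L_\star\len}{\epsilon}+\Ot\Big(\frac{\mathrm{poly}(\kappa)\log(1/\delta)}{\epsilon}\Big)
\]
(Theorem~\ref{thm:main}). The product $\sigma_\star L_\star$ is always $\mathcal O(\kappa^7)$, so the leading term is never worse than that of \cite{ying}. The product is $\mathcal O(1)$ if the problem is well conditioned in some unknown basis, or if its solution maps have moderate sensitivity. The gain as $\epsilon\to0$ is then the whole factor $\kappa^7$ (Corollary~\ref{cor:kappa}).

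The length $\len$ is bounded for analytic problems with bounded sublevel sets, and under a global \L ojasiewicz inequality. There the gain is a factor $\epsilon^{-0.5}$, up to logarithms (Corollary~\ref{cor:length}). Theorem~\ref{thm:lower} shows that the first term is optimal in all three parameters, and that the second is optimal in $\epsilon$ and $\log(1/\delta)$ up to logarithmic factors.

The proof rests on two ideas. First, the response of the hypergradient to estimation errors is dual to the response of the inner solution to $x$. By keeping the iterates on a slightly perturbed solution graph, we make the leading variance depend only on that response. Second, an accurate hypergradient at one point costs only $\mathcal O(\mathrm{poly}(\kappa)/\epsilon)$. The algorithm can therefore audit itself and learn its batch sizes at a constant-factor cost.

\begin{table}[t]
\centering\small
\caption{Queries needed for an $\epsilon$-stationary point. The other regularity constants are of order one. The AVRBO rows show the dominant term as $\epsilon\to0$, and $C$ is polynomial in $\kappa$.}
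\begin{tabular}{|l|l|l|}\hline
Algorithm & Problems & Queries\\ \hline\hline
MRBO, VRBO \cite{yjl} & all & $\Ot(C\epsilon^{-1.5})$\\ \hline
SPABA \cite{spaba} & all & $\mathcal O(C\epsilon^{-1.5})$\\ \hline
FD-SPABA \cite{ying} & all & $\mathcal O(\kappa^7\epsilon^{-1.5})$\\ \hline\hline
AVRBO & all & $\mathcal O(\sigma_\star L_\star\len/\epsilon)+\Ot(C/\epsilon)$\\ \hline
AVRBO & well conditioned in an unknown basis & $\mathcal O(\epsilon^{-1.5})$, free of $\kappa$\\ \hline
AVRBO & fixed analytic problem, bounded sublevel set & $\Ot(\epsilon^{-1})$\\ \hline
Lower bound & given $\sigma_\star,L_\star$ and $\len\le R$ & $\Omega((\sigma_\star L_\star R+\sigma_\star^2)/\epsilon)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}
\noindent{\bf Variance-reduced bilevel methods:}
The exponent $1.5$ was obtained at about the same time in \cite{yjl,sustain,guo}. We track an adjoint variable, as in \cite{soba,spaba,ying}. The recursive estimator and the normalized steps are those of SPIDER \cite{spider}. Running an inner solver on top of such an estimator goes back to SREDA \cite{sreda} and VRBO \cite{yjl}. Worst-case lower bounds in $\kappa$, for other oracles, appear in \cite{cjz,pan}.

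\smallskip\noindent{\bf Instance-dependent bounds:}
In strongly convex stochastic optimization, it is known that conditioning can be confined to lower-order terms \cite{pj,frostig,root}. Our theorem is a counterpart for problem \eqref{eq:main}, where the inner solution keeps moving. El Khoury et al.\ \cite{elk} cancel first-order errors in the hypergradient for functional bilevel problems. Measuring descent by an integral of inverse slopes is an idea from the theory of gradient flows \cite{kurdyka,bolte}. For single-level problems with a global Kurdyka--\L ojasiewicz inequality, faster variance-reduced rates are given in \cite{fat}.

\smallskip\noindent{\bf High-probability guarantees:}
The analysis in \cite{luo} pays a multiplicative logarithm for confidence. Our audits give an additive cost as a by-product. They use median elimination \cite{emm}, medians taken at several confidence levels \cite{dllo}, and the acceptance of steps on the basis of noisy function estimates \cite{bcms}.

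\section{A New Algorithm}\label{sec:alg}
Let $v\in\mathbb R^{d_y}$ be an adjoint variable, and write $u=(x,y)$, $w=(y,v)$ and $z=(x,w)$. Define $\mathcal L(z)=f(u)-\langle v,\nabla_yg(u)\rangle$ and $h=(h_x,h_w)=\nabla\mathcal L$. A \emph{query} at $z$ with sample $\omega=(\xi,\zeta)$ returns the unbiased estimate
\[
H(z;\omega)=\big(\nabla F(u;\xi)-\nabla\nabla_yG(u;\zeta)v,\ -\nabla_yG(u;\zeta)\big)
\]
of $h(z)$, where $\nabla\nabla_yG\,v=(\nabla_x\nabla_yG\,v,\nabla_y^2G\,v)$. A query uses each of the four oracles of \cite{yjl} once. Its noise is $N(z;\omega)=H(z;\omega)-h(z)$.

\begin{property}
For every $x$ and every \emph{tilt} $r=(r_1,r_2)$, the equation $h_w(x,w)=r$ has a unique solution $w(x,r)=(y(x,r),v(x,r))$, given by
\[
\nabla_yg(x,y)=-r_2,\qquad v=[\nabla_y^2g(x,y)]^{-1}(\nabla_yf(x,y)-r_1).
\]
With $z(x,r)=(x,w(x,r))$, the usual hypergradient formula reads $\nabla\Phi(x)=h_x(z(x,0))$.
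\end{property}

Throughout, $\alpha=\sqrt\epsilon$, $\theta=10^{-3}$ and $A=6/\theta^2$. The user picks a resolution $\nu\in(0,1]$. The constants $\lambda,L_\Phi,C_0,C_1,C_2$ below depend only on $\nu$ and on the constants in the assumptions of Section~\ref{sec:ass}. They are fixed, in this order, in Appendix~\ref{app:main}. All samples are drawn afresh.

\subsection{Epochs along a Tilted Solution Graph}
Let $J(r_1,r_2)=(-\lambda r_2,-r_1)$. The routine $\textsc{Solve}(x,w^0,\chi,n)$ returns $w^n$, where
\begin{equation}\label{eq:solve}
w^{t+1}=w^t-\eta_tJ\big(H_w(x,w^t;\omega_t)+\chi(\omega_t)\big),\qquad \eta_t=\frac{4}{\mu(t+16\lambda^3)}.
\end{equation}
Lemma~\ref{lem:est} builds three estimators from it. They are $\textsc{Root}(x,n)$ for $w(x,0)$, $\textsc{Grad}(x,t)$ for $\nabla\Phi(x)$ with error $t$, and an estimator of $\Phi(x)-\Phi(x')$.

The step length $s$ is the largest power of two not exceeding $\theta\alpha/L_\Phi$. A \emph{guess} is a pair $(\hat\sigma,\hat L)$ of powers of two in $[\nu,2C_0^2/\nu]$. It determines an epoch length and a batch size:
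\begin{equation}\label{eq:qb}
q=\frac{\hat\sigma}{\hat Ls},\qquad b=\Big\lceil\frac{A^2\hat\sigma\hat Ls}{\alpha^2}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{One epoch from $x_0$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $w_0=\textsc{Root}(x_0,qb)$,\quad $\hat h_0=\frac1{qb}\sum_{i=1}^{qb}H(z_0;\omega_i)$
\FOR{$k=0,\ldots,q-1$}
\STATE $d_k=\hat h_{k,x}$,\quad $x_{k+1}=x_k-s\,d_k/\|d_k\|$ \quad(use any unit vector if $d_k=0$)
\STATE $w_{k+1}=\textsc{Solve}(x_{k+1},w_k,\chi_k,b)$, where $\chi_k(\omega)=\hat h_{k,w}-H_w(z_k;\omega)$
\STATE $\hat h_{k+1}=\hat h_k+\frac1b\sum_{i=1}^b\big(H(z_{k+1};\omega_i)-H(z_k;\omega_i)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 solves the inner problem tilted by the current error of $\hat h_{k,w}$. Hence $z_k$ and $z_{k+1}$ lie close to one graph $z(\cdot,r)$. To leading order, line 5 collects noise only along that graph.

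\subsection{Audited Variance-Reduced Bilevel Optimizer (AVRBO)}
Let $m$ and $T$ be the least powers of two with $m\ge400\log(6/(\epsilon\delta))$ and $T\ge C_2\log_2^3m$. A \emph{run} is a sequence of $T\hat L/\hat\sigma$ consecutive epochs. It has $K=T/s$ steps, which we index by $k=0,\ldots,K-1$.

To \emph{estimate a number within $t$ at level $j$} is to take the median of $8j+1$ independent estimates, each with mean absolute error at most $t/4$. By the inequalities of Markov and Hoeffding, the error exceeds $t$ with probability at most $e^{-j}$. There are three audits.
\begin{itemize}
\item \textsc{Test} draws $C_1$ independent uniform steps $k$ of the run. It averages the numbers $\|d_k-\textsc{Grad}(x_k,\theta^2\alpha/4)\|$ to get $\widehat\err$. The run \emph{passes} if $\widehat\err\le2\theta\alpha$.
\item \textsc{Guard} sets $\Gamma=\theta\alpha T$. For each $j\in\{1,2,4,\ldots,m\}$, it computes an estimate $\hat X_j$ of $\Phi(x_0)-\Phi(x_K)$ within $j\Gamma$ at level $8j$. It \emph{accepts} if $\hat X_j\ge-j\Gamma$ for all $j$.
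\item \textsc{Select} receives $m$ candidates. While $n>1$ remain, it estimates each gradient norm within $\alpha/(8\log_2m)$ at level $32m/n$, and keeps the half with the smaller estimates. It then estimates the gradient norm of the survivor within $\alpha/4$ at level $m$. It \emph{certifies} the survivor if the result is at most $3\alpha/4$.
\end{itemize}

\begin{algorithm}[h]
\caption{AVRBO}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x=\xin$. List the guesses by increasing $\hat\sigma\hat L$ and take the first.
\LOOP
\FOR{$m$ rounds}
\STATE Perform a run from $x$ and apply \textsc{Test}.
\STATE Save a uniformly random point among $x_0,\ldots,x_{K-1}$ as a candidate.
\STATE If \textsc{Guard} accepts, set $x=x_K$.
\ENDFOR
\STATE If \textsc{Select} certifies one of these $m$ candidates, return it.
\STATE If more than $m/4$ runs failed \textsc{Test}, move to the next guess, if there is one.
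\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call one pass through the outer loop a \emph{block}.

\section{Main Results}
\subsection{Technical Assumptions and Definitions}\label{sec:ass}
Write $\rms{X}=(\E\|X\|^2)^{1/2}$. The sampled derivatives may be any unbiased estimators with the following properties.

\begin{assumption}\label{a1}
The maps $f$ and $\nabla_yg$ are continuously differentiable. For all $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex and $\|\nabla_yf(x,y^*(x))\|\le M$. The initial point satisfies $\Phi(\xin)-\inf\Phi\le\Delta$ and $\|y^*(\xin)\|\le D$.
\end{assumption}

\begin{assumption}\label{a2}
For all $u,u'$ and all unit vectors $a$,
\begin{align*}
\rms{\nabla F(u;\xi)-\nabla F(u';\xi)}&\le L\|u-u'\|,\\
\rms{\nabla_yG(u;\zeta)-\nabla_yG(u';\zeta)}&\le L\|u-u'\|,\qquad \rms{\nabla\nabla_yG(u;\zeta)a}\le L,\\
\rms{(\nabla\nabla_yG(u;\zeta)-\nabla\nabla_yG(u';\zeta))a}&\le\rho\|u-u'\|.
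\end{align*}
\end{assumption}

\begin{assumption}\label{a3}
For all $u$ and $x$, $\rms{\nabla F(u;\xi)-\nabla f(u)}\le\sigma$ and $\rms{\nabla_yG(x,y^*(x);\zeta)}\le\sigma$.
\end{assumption}

These follow from the samplewise assumptions of \cite{yjl}, and from the mean-square assumptions of \cite{ying}. The letter $C$ denotes quantities bounded by fixed polynomials in $L,\rho,M,\sigma,D,\Delta,1/\mu$ and $1/\nu$. It may change from line to line, and never depends on $\epsilon$, $\delta$ or the dimensions.

\begin{definition}\label{def:profile}
A pair of numbers $\sigma_\star,L_\star\ge\nu$ is a \emph{noise profile} if there is a matrix $P$ such that, for all $x,x'$, all $\|r\|\le\nu$ and all vectors $e$,
\begin{enumerate}
\item[(i)] $\langle e,z(x,r)-z(x',r)\rangle\le\|Pe\|\,\|x-x'\|$;
\item[(ii)] $\rms{PN(z(x,0);\omega)}\le\sigma_\star$;
\item[(iii)] $\rms{P\big(N(z(x,r);\omega)-N(z(x',r);\omega)\big)}\le L_\star\|x-x'\|$.
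\end{enumerate}
\end{definition}

By (i), $P$ weights each direction by how fast the solution moves in it. Conditions (ii) and (iii) bound the weighted noise and its variation along the solution graph. This is not an extra assumption, since every problem has a profile (Lemma~\ref{lem:geo}).

\begin{definition}\label{def:length}
Let $\gamma(t)=\inf\{\|\nabla\Phi(x)\|:\Phi(x)=t\}$ and
\[
\Psi(x)=\int_{\inf\Phi}^{\Phi(x)}\frac{dt}{\max\{\gamma(t),\sqrt\epsilon\}}.
\]
The \emph{descent length} is $\len=\Psi(\xin)$. It satisfies $\len\le\Delta/\sqrt\epsilon$.
\end{definition}

The function $\gamma$ is Borel, because each set $\{\gamma<a\}$ is a continuous image of an open set and hence is $\sigma$-compact.

\subsection{Convergence Analysis of AVRBO}
In this subsection Assumptions \ref{a1}--\ref{a3} hold and $\epsilon\le1/C$. Put $\err_k=\|d_k-\nabla\Phi(x_k)\|$ and $\mathcal X=\{x:\|x-\xin\|\le\alpha^{-2}\}$. We first bound the tracking error.

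\begin{proposition}\label{prop:epoch}
Let $(\sigma_\star,L_\star)$ be a noise profile. An epoch started in $\mathcal X$, with any guess, uses at most $7qb$ queries. There is an event $\mathcal G$ with $\Prob(\mathcal G^c)\le C\alpha^2$ such that
\[
\E\Big[\one_{\mathcal G}\,\frac1q\sum_{k<q}\err_k^2\Big]\le\frac{2\alpha^2}{A^2}\Big(\frac{\sigma_\star^2}{\hat\sigma^2}+\frac{L_\star^2}{\hat L^2}\Big)+C\alpha^3 .
\]
\end{proposition}

The worst-case constants appear only at order $\alpha^3$. We next measure the progress of a run. Call $x$ \emph{good} if $\|\nabla\Phi(x)\|\le\alpha/4$.

\begin{proposition}\label{prop:descent}
In a run, let $\varphi$ be the fraction of good points among $x_0,\ldots,x_{K-1}$, and let $\overline\err=\frac1K\sum_{k<K}\err_k$. If $\varphi\le1/2$ and $\overline\err\le3\theta\alpha$, then $\Psi(x_0)-\Psi(x_K)\ge T/10$.
\end{proposition}

The two propositions lead to the main result.

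\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $\epsilon\le1/C$ and $e^{-1/\sqrt\epsilon}\le\delta\le1/2$. Let $\ell=\log(1/(\epsilon\delta))$, and let $(\sigma_\star,L_\star)$ be any noise profile. With probability at least $1-\delta$, AVRBO returns an $\epsilon$-stationary point after at most
\[
c\,\frac{\sigma_\star L_\star\len}{\epsilon}+C\,\frac{\ell\log^3\ell}{\epsilon}
\]
queries, where $c$ is a universal constant. The algorithm does not use $P$, $\sigma_\star$, $L_\star$ or $\len$.
\end{theorem}

The first term is at most $c\,\Delta\sigma_\star L_\star\epsilon^{-1.5}$. The next corollary evaluates its coefficient.

\begin{coro}\label{cor:kappa}
\begin{enumerate}
\item[(a)] Substitute $y=Wy'+Ux$ in $F$ and $G$, with $W$ invertible. Then $\len$ is unchanged. Every noise profile remains a noise profile, at resolution $\nu\min\{1,1/\|W^{-1}\|\}$.
\item[(b)] Let $L,\rho,M,\sigma\le1$. Suppose that, for $\|r\|\le\nu$, the maps $y(\cdot,r)$ and $v(\cdot,r)$ have Lipschitz constants $\Lambda_y,\Lambda_v\ge1$, and that $\|v(\cdot,r)\|\le V_\star$ with $V_\star\ge1$. Then, whatever the value of $\mu$, there is a profile with
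\[
\sigma_\star L_\star=\mathcal O\big(\Lambda_y(\Lambda_v+\Lambda_yV_\star)^2\big).
\]
If $\nu\le\mu=1/\kappa$, these three constants can always be chosen so that the bound is $\mathcal O(\kappa^7)$.
\end{enumerate}
\end{coro}

For example, take a problem whose constants are all of order one, and substitute $y=Wy'$ with $\|W\|\le1$. The new condition number can be of order $\|W^{-1}\|^2$. With $\nu=1/\kappa$, AVRBO still needs only $\mathcal O(\epsilon^{-1.5})+\Ot(\mathrm{poly}(\kappa)/\epsilon)$ queries. We next turn to the exponent.

\begin{coro}\label{cor:length}
Let $\mathcal S=\{\Phi\le\Phi(\xin)\}$. For a fixed problem, the bound of Theorem~\ref{thm:main} is $\Ot(\epsilon^{-1}\log(1/\delta))$ in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ and $g$ are real analytic and $\mathcal S$ is bounded;
\item[(b)] $\|\nabla\Phi\|\ge a(\Phi-\inf\Phi)^\vartheta$ on $\mathcal S$, for some $a>0$ and $\vartheta\in[0,1]$;
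\item[(c)] $\Phi$ is convex and $\mathcal S$ is bounded.
\end{enumerate}
\end{coro}

Case (a) allows saddle points and local minima. The hidden constant depends on the problem, and the algorithm need not know which case holds.

\subsection{Optimality}
We allow any randomized algorithm that evaluates each sample at up to two points, chosen before the sample is drawn. AVRBO is of this kind.

\begin{theorem}\label{thm:lower}
Fix the constants of Assumptions \ref{a1}--\ref{a3}, with $\mu\le L$. Let $\nu\le\sigma_\star\le\sigma$, $\nu\le L_\star\le L$, $\epsilon\le1/C$, $1\le R\le\Delta/\sqrt\epsilon$ and $\delta\le1/8$. Suppose that an algorithm returns an $\epsilon$-stationary point within $n$ queries, with probability at least $1-\delta$, on every problem with profile $(\sigma_\star,L_\star)$ and $\len\le R$. Then, for a universal $c'>0$,
\[
n\ge c'\,\frac{\sigma_\star L_\star R+\sigma_\star^2\log(1/\delta)}{\epsilon}.
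\]
\end{theorem}

This is a consequence of the single-level bound in \cite{arj}. Together with Theorem~\ref{thm:main}, it says that a class of bilevel problems has the same leading cost as the single-level class with noise $\sigma_\star$ and smoothness $L_\star$.

\section{Conclusion}
The leading cost of problem \eqref{eq:main} is governed by a noise profile and a descent length, and one algorithm adapts to both. The optimality we prove is over the class defined by these quantities, not for each single problem. We have not optimized $c$ or $C$, so the gain over \cite{ying} requires $\epsilon$ to be polynomially small in $1/\kappa$. The best power of $\kappa$ in the second term is open.

\begin{thebibliography}{99}\small
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{bcms} J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 2019.
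\bibitem{bolte} J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. AMS}, 2010.
\bibitem{cjz} L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.
\bibitem{spaba} T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: a single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. \emph{ICML}, 2024.
\bibitem{soba} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem{dllo} L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 2016.
\bibitem{elk} F. El Khoury, H. Zenati, N. Kallus, M. Arbel, A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341.
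\bibitem{emm} E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. \emph{COLT}, 2002.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{fat} I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. \emph{NeurIPS}, 2022.
\bibitem{frostig} R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{guo} Z. Guo, Q. Hu, L. Zhang, T. Yang. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266.
\bibitem{huo} H. Huo, Z. Su. Alternating stochastic variance-reduced algorithms with optimal complexity for bilevel optimization. arXiv:2404.11377.
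\bibitem{sustain} P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang, Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. \emph{NeurIPS}, 2021.
\bibitem{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.
\bibitem{root} C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022.
\bibitem{sreda} L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. \emph{NeurIPS}, 2020.
\bibitem{luo} Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
\bibitem{pan} L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
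\bibitem{pj} B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem{yjl} J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. \emph{NeurIPS}, 2021.
\bibitem{ying} J. Ying, G. Wu, Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.
\end{thebibliography}

\appendix
\bigskip\noindent{\Large\bf Supplementary Materials}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The phrase ``for small $\alpha$'' means for $\alpha\le1/C$.

\subsection{Supporting Lemmas}
Set $V=(M+L/\mu+1)/\mu$, $L_0=3L+\rho V$ and $\lambda=L_0^2/\mu^2$. Since $\mu\le L$, we have $\lambda\ge1$.

\begin{lemma}\label{lem:geo}
Let $\|r\|,\|r'\|\le1$, $\bar w=w(x,r)$ and $\bar z=z(x,r)$.
\begin{enumerate}
\item[(a)] For all $z$, $\rms{H(z;\omega)-H(\bar z;\omega)}\le L_0\|z-\bar z\|$. The same bound holds for $h$ and for $N$.
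\item[(b)] For all $w$, $\langle J(h_w(x,w)-r),w-\bar w\rangle\ge\frac\mu2\|w-\bar w\|^2$.
\item[(c)] $\|z(x,r)-z(x',r')\|\le C(\|x-x'\|+\|r-r'\|)$.
\item[(d)] $\rms{N(z(x,0);\omega)}\le C$. There are constants $1\le L_\Phi,C_0\le C$ such that $\nabla\Phi$ is $L_\Phi$-Lipschitz and $(C_0,C_0)$ is a noise profile.
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convexity gives $\|\bar y-y^*(x)\|\le1/\mu$. Hence $\|\nabla_yf(\bar u)\|\le M+L/\mu$ and $\|\bar v\|\le V$. Write
\begin{equation}\label{eq:split}
\nabla\nabla_yG(u)v-\nabla\nabla_yG(\bar u)\bar v=\nabla\nabla_yG(u)(v-\bar v)+\big(\nabla\nabla_yG(u)-\nabla\nabla_yG(\bar u)\big)\bar v.
\end{equation}
Assumption~\ref{a2} now gives (a) for $H$. Neither averaging nor centering increases the rms norm, so (a) also holds for $h$ and $N$.

We have $Jh_w=(\lambda\nabla_yg,\ \nabla_y^2g\,v-\nabla_yf)$. By \eqref{eq:split}, the left side of (b) is at least
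\[
\lambda\mu\|y-\bar y\|^2+\mu\|v-\bar v\|^2-L_0\|y-\bar y\|\|v-\bar v\|\ge\tfrac{\lambda\mu}2\|y-\bar y\|^2+\tfrac\mu2\|v-\bar v\|^2 .
\]
This proves (b). Since $\|J\|=\lambda$, it follows that $\|w-\bar w\|\le\frac{2\lambda}\mu\|h_w(x,w)-r\|$. For $w=w(x',r')$, part (a) gives $\|h_w(x,w)-r'\|\le L_0\|x-x'\|$, and (c) follows.

Assumptions \ref{a2} and \ref{a3} give $\rms{N(z(x,0);\omega)}\le2\sigma+LV$. The map $\nabla\Phi=h_x(z(\cdot,0))$ is Lipschitz by (a) and (c). For the profile, let $P$ be the identity times the constant in (c), and use (a) and (c) again.
\end{proof}

The next lemma is the duality on which the analysis rests. It does not require the solution map to be differentiable.

\begin{lemma}\label{lem:dual}
Let $P$ satisfy Definition~\ref{def:profile}(i), let $\|r\|\le\nu$, and let $d\in\mathbb R^{d_x}$. If $(d,0)-h(z(x,r))=e'+e''$, then
\[
\|d-\nabla\Phi(x)\|\le\|Pe'\|+C\|e''\|.
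\]
\end{lemma}

\begin{proof}
Let $\Theta(x,r)=\mathcal L(z(x,r))-\langle r,w(x,r)\rangle$. The function $\mathcal L$ is $C^1$ and $w(\cdot,\cdot)$ is Lipschitz. In a first-order expansion of $\Theta$, the terms containing the increment of $w$ cancel, because $\nabla_w\mathcal L=r$. Thus $\nabla_x\Theta=h_x(z(x,r))$ and $\nabla_r\Theta=-w(x,r)$. Since $\Theta(x,0)=\Phi(x)$,
\begin{equation}\label{eq:dual}
\Phi(x)-\Theta(x,r)=\int_0^1\langle r,w(x,tr)\rangle\,dt .
\end{equation}
For a unit vector $a$ and $\eta>0$, put $Q_\eta=\eta^{-1}\int_0^1[z(x+\eta a,tr)-z(x,tr)]\,dt$. Its $x$-component is $a$. Let $e=e'+e''=(d-\nabla_x\Theta,-r)$. By \eqref{eq:dual},
\[
\lim_{\eta\to0}\langle e,Q_\eta\rangle=\langle d-\nabla_x\Theta,a\rangle-\langle\nabla\Phi-\nabla_x\Theta,a\rangle=\langle d-\nabla\Phi(x),a\rangle .
\]
Definition~\ref{def:profile}(i) gives $\langle e',Q_\eta\rangle\le\|Pe'\|$, and Lemma~\ref{lem:geo}(c) gives $\langle e'',Q_\eta\rangle\le C\|e''\|$. Maximize over $a$.
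\end{proof}

\begin{lemma}\label{lem:solve}
Let $\E\chi(\omega)=-r$ with $\|r\|\le1$. Put $\bar w=w(x,r)$ and $\varsigma=\rms{H_w(x,\bar w;\omega)+\chi(\omega)}$. Then the iterates \eqref{eq:solve} satisfy $\E\|w^n-\bar w\|^2\le C(\|w^0-\bar w\|^2+\varsigma^2)/n$.
\end{lemma}

\begin{proof}
Let $a_t=\E\|w^t-\bar w\|^2$. For any stepsizes $\eta_t\le\eta_0=\mu/(4\lambda^2L_0^2)$, Lemma~\ref{lem:geo}(a,b) gives
\begin{equation}\label{eq:rec}
a_{t+1}\le(1-\mu\eta_t)a_t+2\lambda^2\eta_t^2(L_0^2a_t+\varsigma^2)\le(1-\mu\eta_t/2)a_t+2\lambda^2\varsigma^2\eta_t^2 .
\end{equation}
Put $j=t+16\lambda^3$ and $Q=\max\{16\lambda^3a_0,32\lambda^2\varsigma^2/\mu^2\}$. If $a_t\le Q/j$, then $a_{t+1}\le(1-2/j)Q/j+Q/j^2\le Q/(j+1)$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:est}
For $x,x'\in\mathcal X$ there are estimators with the following guarantees.
\begin{enumerate}
\item[(a)] $\textsc{Root}(x,n)$ uses $n+C\log(1/\alpha)$ queries and returns $\hat w$ with $\E\|\hat w-w(x,0)\|^2\le C/n$.
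\item[(b)] For $t\le\alpha$, $\textsc{Grad}(x,t)$ uses $C/t^2$ queries and estimates $\nabla\Phi(x)$ with rms error at most $t$.
\item[(c)] If $T\ge1$ and $\|x-x'\|\le T$, then $\Phi(x)-\Phi(x')$ can be estimated with mean absolute error at most $tT$, using $C(t^{-2}+T^2+\log(1/\alpha))$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\chi=0$, so that $\varsigma\le C$. Start from $w=0$, which is within $C\alpha^{-2}$ of $w(x,0)$. By \eqref{eq:rec}, $C\log(1/\alpha)$ steps of constant size $\eta_0$ reduce the mean squared error to $C$. Then call \textsc{Solve} with $n$ steps.

(b) Let $\hat w=\textsc{Root}(x,n)$, and average $n$ samples of $H_x(x,\hat w;\omega)$. By Lemma~\ref{lem:geo}(a,d), the mean squared error is at most $C/n$. Take $n=\lceil C/t^2\rceil$.

(c) Obtain $\hat u=(x,\hat y)$ and $\hat u'=(x',\hat y')$ from $\textsc{Root}(\cdot,n)$. Then $a=\hat u-\hat u'$ satisfies $\rms a\le CT$. Return
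\[
\frac1n\sum_{j=1}^n\big\langle\nabla F(\hat u'+\tfrac jna;\xi_j),a\big\rangle .
\]
Given $\hat u$ and $\hat u'$, this estimates $f(\hat u)-f(\hat u')$ with mean absolute error at most $\sigma\|a\|/\sqrt n+L\|a\|^2/n$. Also $|f(\hat u)-\Phi(x)|\le M\|\hat y-y^*(x)\|+L\|\hat y-y^*(x)\|^2$, and likewise at $x'$. For $n\ge T^2$ the total mean error is at most $CT/\sqrt n$. Take $n=\lceil T^2+C/t^2\rceil$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:epoch}}
For small $\alpha$, \eqref{eq:qb} shows that $q$ and $b$ are integers between $1/(C\alpha)$ and $C/\alpha$. Line 1 of Algorithm~\ref{alg:epoch} costs at most $3qb$ queries and each step costs $4b$. This gives the query count.

Define
\[
e_k=\hat h_k-h(z_k),\qquad r_k=-e_{k,w},\qquad \tau=\min\{k:\|e_k\|>\nu\},\qquad\mathcal G=\{\tau\ge q\},
\]
with $\min\emptyset=\infty$. Write $\|X\|_{(k)}=\rms{\one_{\tau>k}X}$. On the event $\{\tau>k\}$, set
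\[
\tilde z_k=z(x_k,r_k),\qquad\bar z_{k+1}=z(x_{k+1},r_k).
\]
These two points have the same tilt. Let $\beta_k=\|z_k-\tilde z_k\|_{(k)}$.

\emph{Step 1: the iterates stay near the tilted graph.}
Lemmas \ref{lem:est}(a) and \ref{lem:geo}(a,d) give $\rms{z_0-z(x_0,0)}\le C\alpha$ and $\rms{e_0}\le C\alpha$. Hence $\beta_0\le C\alpha$ by Lemma~\ref{lem:geo}(c). The same lemma gives $\|\bar z_{k+1}-z_k\|_{(k)}\le C(\alpha+\beta_k)$.

Condition on the history before line 4 of step $k$, and suppose $\tau>k$. Then $\E\chi_k=-r_k$, so the target of \textsc{Solve} is $\bar z_{k+1}$. The vector $H_w(\bar z_{k+1};\omega)+\chi_k(\omega)$ equals $N_w(\bar z_{k+1};\omega)-N_w(z_k;\omega)$. Thus $\varsigma\le L_0\|\bar z_{k+1}-z_k\|$, and Lemma~\ref{lem:solve} yields
\begin{equation}\label{eq:s1}
\|z_{k+1}-\bar z_{k+1}\|_{(k)}\le C\sqrt\alpha\,(\alpha+\beta_k).
\end{equation}
Next, $e_{k+1}-e_k=\frac1b\sum_i(N(z_{k+1};\omega_i)-N(z_k;\omega_i))$ is an average of conditionally independent centered terms. Compare both points with $\bar z_{k+1}$ in Lemma~\ref{lem:geo}(a). This gives
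\begin{equation}\label{eq:s2}
\|e_{k+1}-e_k\|_{(k)}\le C\sqrt\alpha\,(\alpha+\beta_k).
\end{equation}
On $\{\tau>k+1\}$ we have $\|\bar z_{k+1}-\tilde z_{k+1}\|\le C\|e_{k+1}-e_k\|$. Therefore $\beta_{k+1}\le C\sqrt\alpha(\alpha+\beta_k)$.

For small $\alpha$ the factor $C\sqrt\alpha$ is at most $1/2$, so $\beta_k\le\max\{\alpha,\beta_0\}$ for all $k$. Consequently the right sides of \eqref{eq:s1} and \eqref{eq:s2} are at most $C\alpha^{3/2}$, and $\beta_k\le C\alpha^{3/2}$ for $k\ge1$.

\emph{Step 2: the event $\mathcal G$.}
The stopped sequence $e_{k\wedge\tau}$ is a martingale. Hence $\E\|e_{q\wedge\tau}\|^2\le C\alpha^2+Cq\alpha^3\le C\alpha^2$. Markov's inequality gives $\Prob(\mathcal G^c)\le C\alpha^2/\nu^2$.

\emph{Step 3: the leading part of the error.}
Using the samples of lines 1 and 5, define
\[
e_0'=\frac1{qb}\sum_iN(z(x_0,0);\omega_i),\qquad
e'_{k+1}=e'_k+\frac{\one_{\tau>k}}b\sum_i\big(N(\bar z_{k+1};\omega_i)-N(\tilde z_k;\omega_i)\big).
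\]
This is a martingale. By Definition~\ref{def:profile}(ii,iii) and \eqref{eq:qb},
\begin{equation}\label{eq:lead}
\E\|Pe_k'\|^2\le\frac{\sigma_\star^2}{qb}+\frac{qs^2L_\star^2}{b}\le\frac{\alpha^2}{A^2}\Big(\frac{\sigma_\star^2}{\hat\sigma^2}+\frac{L_\star^2}{\hat L^2}\Big).
\end{equation}
The difference $e_{k\wedge\tau}-e_k'$ is also a martingale. By Lemma~\ref{lem:geo}(a), its initial second moment is at most $C\alpha^4$. Its increment at step $k$ has second moment at most
\[
\frac{L_0^2}{b}\big(\|z_{k+1}-\bar z_{k+1}\|_{(k)}+\beta_k\big)^2 .
\]
This is at most $C\alpha^3$ for $k=0$ and at most $C\alpha^4$ for $k\ge1$. Summing gives $\|e_k-e_k'\|_{(k)}^2\le C\alpha^3$.

\emph{Step 4: conclusion.}
On $\{\tau>k\}$ we have
\[
(d_k,0)-h(\tilde z_k)=e_k+\big(h_x(z_k)-h_x(\tilde z_k),0\big).
\]
Lemma~\ref{lem:dual} with $e'=e_k'$ gives $\err_k\le\|Pe_k'\|+C\|e_k-e_k'\|+C\|z_k-\tilde z_k\|$. Hence
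\[
\|\err_k\|_{(k)}^2\le2\,\E\|Pe'_k\|^2+C\alpha^3+C\beta_k^2 .
\]
Average over $k<q$, and use \eqref{eq:lead}, $\frac1q\sum_{k<q}\beta_k^2\le C\alpha^3$ and $\mathcal G\subseteq\{\tau>k\}$. \qed

\subsection{Proof of Proposition \ref{prop:descent}}
Let $\psi(t)=1/\max\{\gamma(t),\alpha\}$. Then $\psi\le1/\alpha$. Since $\gamma(\Phi(x))\le\|\nabla\Phi(x)\|$, we also have
\[
\psi(\Phi(x))\,\|\nabla\Phi(x)\|\ge\min\{1,\|\nabla\Phi(x)\|/\alpha\}.
\]
Let $x(t)$, for $0\le t\le s$, move at unit speed from $x_k$ to $x_{k+1}$. Along this segment $\|d_k-\nabla\Phi(x(t))\|\le\err_k+\theta\alpha$. Therefore
\[
-\tfrac{d}{dt}\Phi(x(t))\ge\|d_k\|-(\err_k+\theta\alpha)\ge\|\nabla\Phi(x(t))\|-2(\err_k+\theta\alpha).
\]
If $x_k$ is not good, then $\|\nabla\Phi(x(t))\|\ge(1/4-\theta)\alpha$. Multiply by $\psi(\Phi(x(t)))$ and integrate. The substitution rule applies because $\psi$ is bounded and Borel and $\Phi$ is $C^1$. We obtain
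\[
\Psi(x_k)-\Psi(x_{k+1})\ge s\big[(1/4-\theta)\one_{x_k\text{ not good}}-2\err_k/\alpha-2\theta\big].
\]
The sum over $k<K$ is at least $T(1/8-8.5\theta)\ge T/10$. \qed

\subsection{Analysis of the Audits}
The bound in Theorem~\ref{thm:main} increases with $\sigma_\star L_\star$. By Lemma~\ref{lem:geo}(d), we may therefore assume $\sigma_\star L_\star\le C_0^2$. Then $\sigma_\star,L_\star\le C_0^2/\nu$. Rounding both up to powers of two gives a guess, which we call \emph{valid}. Its product is at most $4\sigma_\star L_\star$.

We will take $C_2\ge2C_0^2/\nu^2$, so that a run has a whole number of epochs. The condition on $\delta$ gives $m\le C/\alpha$ and $T\le C\log^3(1/\alpha)$. For small $\alpha$, the quantity $T\alpha^2$ is thus as small as we need, and $m(T^2+\log(1/\alpha))\le\alpha^{-2}$. The constants $C$ in the next three lemmas do not depend on $C_2$. All points are assumed to lie in $\mathcal X$.

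\begin{lemma}\label{lem:test}
For a suitable $C_1\le C$, \textsc{Test} uses $C/\alpha^2$ queries and $\Prob(|\widehat\err-\overline\err|>\theta\alpha)\le\theta$. For the valid guess, also $\Prob(\overline\err>\theta\alpha)\le\theta$.
\end{lemma}

\begin{proof}
Let $\mathcal G'$ be the intersection of the events $\mathcal G$ over the at most $CT$ epochs of the run. Then $\Prob(\mathcal G'^c)\le CT\alpha^2\le\theta/2$. Put $S=\E[\one_{\mathcal G'}\frac1K\sum_k\err_k^2]$. Proposition~\ref{prop:epoch} gives $S\le C\alpha^2$ for every guess. Hence
\[
\E\big[\one_{\mathcal G'}|\widehat\err-\overline\err|\big]\le\theta^2\alpha/4+\sqrt{S/C_1}\le\theta^2\alpha/2
\]
once $C_1$ is large enough. For the valid guess and small $\alpha$, we have $S\le9\alpha^2/A^2$. So $\E[\one_{\mathcal G'}\overline\err]\le3\alpha/A=\theta^2\alpha/2$. Both claims follow from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:guard}
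\textsc{Guard} uses $C/\alpha^2$ queries. Condition on the run, and put $X=\Phi(x_0)-\Phi(x_K)$ and $Z=\one_{\mathrm{accept}}\max\{-X,0\}/\Gamma$. If $X\ge0$, then \textsc{Guard} rejects with probability at most $\theta$. In all cases, $\Prob(Z>2m)\le e^{-8m}$ and $\E e^{\min\{Z,2m\}}\le e^3$.
\end{lemma}

\begin{proof}
All sums are over $j\in\{1,2,4,\ldots,m\}$. By Lemma~\ref{lem:est}(c), the cost is
\[
\sum_jCj\big((j\alpha)^{-2}+T^2+\log(1/\alpha)\big)\le C/\alpha^2 .
\]
If $X\ge0$, rejection requires $|\hat X_j-X|>j\Gamma$ for some $j$. This has probability at most $\sum_je^{-8j}\le\theta$.

If $Z>2j$, then $\hat X_j-X>j\Gamma$. So $\Prob(Z>2j)\le e^{-8j}$. Splitting into the ranges $2j<Z\le4j$ gives $\E e^{\min\{Z,2m\}}\le e^2+\sum_je^{4j-8j}\le e^3$.
\end{proof}

\begin{lemma}\label{lem:select}
\textsc{Select} uses $Cm\log_2^3m/\alpha^2$ queries. With probability at least $1-2e^{-m}$, both of the following hold. Any certified point is $\epsilon$-stationary. If at least $m/8$ candidates are good, then a point is certified.
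\end{lemma}

\begin{proof}
Let $t=\alpha/(8\log_2m)$. Each of the $\log_2m$ halvings costs $Cm/t^2$, which gives the query count. Call an estimate wrong if its error exceeds $t$. With $n$ candidates, at least $n/16$ estimates are wrong with probability at most $2^n(e^{-32m/n})^{n/16}=2^ne^{-2m}$. The sum over all halvings is at most $e^{-m}$. Assume that none of these events occurs.

Suppose that at least $n/8$ candidates have gradient norm at most $a$. More than $n/16$ of them are estimated correctly. If one of those is dropped, every survivor has estimate at most $a+t$, so at least $n/2-n/16$ survivors have gradient norm at most $a+2t$. Otherwise they all survive. In both cases, at least one eighth of the survivors have gradient norm at most $a+2t$.

Starting from $a=\alpha/4$, the last survivor has gradient norm at most $\alpha/2$. The final estimate is within $\alpha/4$ with probability at least $1-e^{-m}$. This proves both claims.
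\end{proof}

\subsection{Main Proof of Theorem \ref{thm:main}}
Let $n_0\le C$ be the number of guesses, and put $B=100\len/(mT)+2n_0+1$. For small $\alpha$,
\[
BmT\le100\Delta/\alpha+CmT\le\alpha^{-2}.
\]
So all iterates of the first $\lfloor B\rfloor$ blocks lie in $\mathcal X$.

\emph{The success event.}
Call a round \emph{unlucky} in any of these three cases:
\begin{itemize}
\item $|\widehat\err-\overline\err|>\theta\alpha$;
\item $X\ge0$ and \textsc{Guard} rejects;
\item the guess is valid and $\overline\err>\theta\alpha$.
\end{itemize}
By Lemmas \ref{lem:test} and \ref{lem:guard}, a round is unlucky with conditional probability at most $3\theta$. Index the rounds of a block by $i$, and consider four events.
\begin{enumerate}
\item[(E1)] At most $m/20$ rounds are unlucky.
\item[(E2)] At least $\sum_i\varphi_i-m/20$ candidates are good.
\item[(E3)] $\sum_iZ_i\le4m$.
\item[(E4)] The conclusions of Lemma~\ref{lem:select} hold.
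\end{enumerate}
By the Azuma--Hoeffding inequality, (E1) and (E2) each fail with probability at most $e^{-m/400}$. By Lemma~\ref{lem:guard} and the exponential Markov inequality, (E3) fails with probability at most $e^{3m-4m}+me^{-8m}\le2e^{-m}$. Thus some event fails with probability at most $6e^{-m/400}\le\epsilon\delta$.

Since $B\le1/\epsilon$, with probability at least $1-\delta$ all four events hold in every executed block among the first $\lfloor B\rfloor$. Assume this from now on. By (E4), any point returned in these blocks is $\epsilon$-stationary.

\emph{The guesses stay cheap.}
With the valid guess, every round that is not unlucky passes \textsc{Test}. By (E1), this guess is never abandoned. Hence $\hat\sigma\hat L\le4\sigma_\star L_\star$ throughout. Moreover, at most $n_0$ blocks have more than $m/4$ failed runs.

\emph{The number of blocks.}
An increase of $\Phi$ by $\Gamma Z$ raises $\Psi$ by at most $\Gamma Z/\alpha=\theta TZ$. By (E3), the increases of $\Psi(x)$ within a block add up to at most $mT/250$.

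Consider a block that does not return and has at most $m/4$ failed runs. Suppose that at least half of its rounds had $\varphi_i>1/2$. Then (E2) would give at least $m/5$ good candidates, and the block would return by (E4). So at least $m/2-m/4-m/20=m/5$ rounds have $\varphi_i\le1/2$, pass \textsc{Test}, and are not unlucky.

Each such round has $\overline\err\le3\theta\alpha$. By Proposition~\ref{prop:descent}, its run lowers $\Psi$ by at least $T/10$. In particular $X>0$, so \textsc{Guard} accepts. The block therefore lowers $\Psi(x)$ by at least $mT/50-mT/250\ge mT/100$.

Since $\Psi\ge0$ and $\Psi(\xin)=\len$, there are at most $100\len/(mT)+n_0$ blocks of this kind. Hence at most $B-1$ blocks fail to return, and the algorithm stops within $\lfloor B\rfloor$ blocks.

\emph{The number of queries.}
By Proposition~\ref{prop:epoch}, a run costs at most
\[
7Kb\le14A^2T\hat\sigma\hat L/\epsilon\le56A^2T\sigma_\star L_\star/\epsilon .
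\]
The audits of a block cost at most $Cm\log_2^3m/\epsilon$, where $C$ does not depend on $C_2$. Choose $C_2$ so large that this is at most $mT\nu^2/\epsilon\le mT\sigma_\star L_\star/\epsilon$. The total is then at most
\[
B\cdot57A^2mT\,\frac{\sigma_\star L_\star}{\epsilon}\le5700A^2\,\frac{\sigma_\star L_\star\len}{\epsilon}+C\,\frac{\ell\log^3\ell}{\epsilon}.
\]
Since $A$ is a numerical constant, the theorem follows. \qed

\section{Proofs of the Corollaries}
\subsection{Proof of Corollary \ref{cor:kappa}}
(a) The substitution leaves $\Phi$, and hence $\len$, unchanged. Let $S(x,y',v')=(x,Wy'+Ux,Wv')$. The new problem has $\mathcal L'=\mathcal L\circ S$ and $H'(z';\omega)=S^\top H(Sz';\omega)$. Therefore $Sz'(x,r')=z(x,r)$, where $r'=(W^\top r_1,W^\top r_2)$. If $\|r'\|\le\nu/\|W^{-1}\|$, then $\|r\|\le\nu$.

Take $P'=PS^{-\top}$. Then $P'N'(z';\omega)=PN(Sz';\omega)$, which gives (ii) and (iii). The identity $\langle e,z'\rangle=\langle S^{-\top}e,Sz'\rangle$ gives (i).

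(b) Take $P=\sqrt3\,\mathrm{diag}(I,\Lambda_yI,\Lambda_vI)$. Condition (i) follows from the Cauchy--Schwarz inequality. Put $\Lambda=\Lambda_v+\Lambda_yV_\star$. At $z(x,0)$, the $u$-block of $N$ has rms norm at most $1+V_\star$, and the $v$-block has rms norm at most $1$. So $\sigma_\star=\mathcal O(\Lambda)$.

By \eqref{eq:split}, the increments of these two blocks along $z(\cdot,r)$ are $\mathcal O(\Lambda)$ and $\mathcal O(\Lambda_y)$ times $\|x-x'\|$. So $L_\star=\mathcal O(\Lambda_y\Lambda)$.

Now let $\nu\le\mu=1/\kappa$. Then $\|y(x,r)-y^*(x)\|\le1$, so we may take $V_\star=3\kappa$. Strong convexity gives $\Lambda_y=\kappa$. For two points $z,z'$ with the same tilt, subtracting the equations for $v$ gives
\[
\|\nabla_y^2g(u)(v-v')\|\le(1+V_\star)\|u-u'\|=\mathcal O(\kappa^2)\|x-x'\|.
\]
Thus $\Lambda_v=\mathcal O(\kappa^3)$, and $\Lambda_y\Lambda^2=\mathcal O(\kappa^7)$. \qed

\medskip\noindent\emph{Remark.} The profile also registers further structure, with no change to the algorithm. Suppose each $G(x,\cdot\,;\zeta)$ is convex and $1$-smooth, as in \cite{yjl}. For $z,z'$ as above, co-coercivity gives
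\begin{align*}
\E\|\nabla_yG(x,y;\zeta)-\nabla_yG(x,y';\zeta)\|^2&\le\langle\nabla_yg(x',y')-\nabla_yg(x,y'),y-y'\rangle\le\kappa\|x-x'\|^2,\\
\E\|\nabla_y^2G(u;\zeta)(v-v')\|^2&\le\langle\nabla_y^2g(u)(v-v'),v-v'\rangle=\mathcal O(\kappa^5)\|x-x'\|^2 .
\end{align*}
The same $P$ then gives $L_\star=\mathcal O(\kappa^{7/2})$ in place of $\mathcal O(\kappa^4)$.

\subsection{Proof of Corollary \ref{cor:length}}
(a) The function $\Phi$ is analytic by the implicit function theorem. We use the gradient inequality of \L ojasiewicz (see \cite{kurdyka}): every point $\bar x$ has a neighborhood on which $\|\nabla\Phi(x)\|\ge a|\Phi(x)-\Phi(\bar x)|^{\vartheta}$, for some $a>0$ and $\vartheta\in[0,1)$. Cover the compact set $\mathcal S$ by finitely many such neighborhoods. For $t\le\Phi(\xin)$ we get
\[
1/\gamma(t)\le\sum_ia_i^{-1}|t-\Phi(\bar x_i)|^{-\vartheta_i}.
\]
The right side is integrable on bounded intervals, so $\len$ is bounded uniformly in $\epsilon$.

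(b) Here $\len\le\int_0^\Delta dt/\max\{at^\vartheta,\alpha\}=\mathcal O(\log(1/\epsilon))$.

(c) Convexity gives $\Phi-\inf\Phi\le\mathrm{diam}(\mathcal S)\,\|\nabla\Phi\|$ on $\mathcal S$, so (b) applies. \qed

\section{Proof of Theorem \ref{thm:lower}}
Let $\mathcal F$ be the class of single-level problems $\phi$ with $\phi(0)-\inf\phi\le\Delta':=R\alpha$ and with an unbiased gradient estimator $\hat\phi$ such that
\[
\rms{\hat\phi(x;\xi)-\nabla\phi(x)}\le\sigma_\star,\qquad\rms{\hat\phi(x;\xi)-\hat\phi(x';\xi)}\le L_\star\|x-x'\|.
\]
Embed such a problem by taking $f(x,y)=\phi(x)$, $G(x,y;\zeta)=\mu\|y\|^2/2$ and $\xin=0$. Assumptions \ref{a1}--\ref{a3} hold, and $\len\le R$. The map $w(x,r)$ does not depend on $x$. So $(\sigma_\star,L_\star)$ is a profile, with $P$ the projection onto the $x$-block. The given algorithm, stopped after $n$ queries, therefore solves every problem in $\mathcal F$ with probability at least $1-\delta$.

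\emph{The confidence term.}
Let $\phi_\pm(x)=L_\star x^2/2\pm2\alpha x$, with additive $\mathcal N(0,\sigma_\star^2)$ gradient noise. Both problems lie in $\mathcal F$ for small $\alpha$, and their sets of $\epsilon$-stationary points are disjoint. Each sample contributes a Kullback--Leibler divergence of $8\epsilon/\sigma_\star^2$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12\exp(-8n\epsilon/\sigma_\star^2)$. Since $\delta\le1/8$,
\begin{equation}\label{eq:two}
n\ge\sigma_\star^2\log(1/\delta)/(24\epsilon).
\end{equation}

\emph{The leading term.}
We use two known facts about finding $x$ with $\E\|\nabla\phi(x)\|\le t$ on $\mathcal F$, for $t\le\sigma_\star$. The constants $c_1,c_2,c_3>0$ are universal.
\begin{itemize}
\item If $t\le c_1\sqrt{L_\star\Delta'}$, every algorithm of our kind needs at least $c_2\Delta'L_\star\sigma_\star/t^3$ queries \cite[Theorem 3]{arj}.
\item SPIDER needs at most $c_3(\Delta'L_\star\sigma_\star/t^3+\sigma_\star^2/t^2)$ queries \cite{spider}.
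\end{itemize}
Fix a universal integer $k\ge1$ with $c_38^{-3k}\le c_2/128$. Run the given algorithm $k$ times independently, and run SPIDER once with $t=8^k\alpha$. The smallest of the $k+1$ gradient norms has mean at most $\alpha+8^{-k}8^k\alpha=2\alpha$.

Estimate each of these gradients with rms error $\alpha/(k+1)$, and return the point with the smallest estimated norm. Its gradient norm has mean at most $4\alpha$. Since $R\ge1$ and $\alpha$ is small, the first fact applies with $t=4\alpha$. It gives
\[
kn+\frac{c_2}{128}\,\frac{\sigma_\star L_\star R}{\epsilon}+\mathcal O\Big(\frac{\sigma_\star^2}{\epsilon}\Big)\ge\frac{c_2}{64}\,\frac{\sigma_\star L_\star R}{\epsilon}.
\]
By \eqref{eq:two}, $\sigma_\star^2/\epsilon=\mathcal O(n)$. Hence $n=\Omega(\sigma_\star L_\star R/\epsilon)$. Together with \eqref{eq:two}, this proves the theorem. \qed

\end{document}
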